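\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{A stability theorem for local Markov chains\\ via Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

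\begin{document}
\maketitle

\begin{abstract}
Wasserstein ergodicity is a standard sufficient condition for a Markov chain to be
insensitive to errors in its transition probabilities. For a class of
high-dimensional chains we prove that it is also necessary, and that it is
inherited by all small local perturbations. All constants are independent of the
dimension. The chains live on finite product spaces with the Hamming metric. One
step consists of boundedly many layers of local updates with uniformly invertible
transition matrices, and ends with a uniformly positive sweep. Examples are lazy
chromatic Gibbs and Metropolis samplers for bounded interactions on any graph of
bounded degree. No reversibility, monotonicity, translation invariance or volume
growth condition is assumed. The main tool is an exact factorization: for small
errors, $n+1$ perturbed steps equal $n$ unperturbed steps followed by a Lipschitz
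Markov kernel. Examples show that inheritance fails without invertibility and that
necessity fails for general finite chains.
\end{abstract}

\section{Introduction}

An implemented Markov chain Monte Carlo (MCMC) algorithm often differs from the
one that was designed, because likelihoods are subsampled or probabilities are
rounded. Let $P$ be the ideal transition kernel and $\wt P$ the implemented one,
with stationary distributions $\pi$ and $\wt\pi$. Write $\tau(P)$ for the Lipschitz
constant of $P$ in a Wasserstein distance $W$. Rudolf and Schweizer \cite{RS} based
their perturbation theory on \emph{Wasserstein ergodicity}, that is, on the
condition $\tau(P^n)\le C\rho^n$ with $\rho<1$. On a bounded space it implies
\begin{equation}\label{eq:RS}
 W(\pi,\wt\pi)\le\frac{C}{1-\rho}\,\sup_x W(\delta_xP,\delta_x\wt P).
\end{equation}
This leaves two basic questions. Is the assumption necessary for such a bound? And
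does the implemented chain still converge quickly?

Both questions matter most in high dimension. Suppose that the state has $N$
coordinates, that $W$ is based on the Hamming metric, and that each local update is
carried out with error $\eps$. Then \eqref{eq:RS} gives a bias of order $\eps$ per
coordinate, uniformly in $N$. For the speed of convergence, however, the triangle
inequality only gives $\tau(\wt P^n)\le\tau(P^n)+O(\eps N)$, which is useless for
fixed $\eps$.

Indeed, some structure is needed. On $\{-1,1\}^N$ with $N$ odd, let $P$ redraw each
coordinate uniformly with probability $1/2$, so that $\tau(P)=1/2$. Let $\wt P$
give the redrawn coordinates the mean $\eps\sign(\sum_vx_v)$. By Hoeffding's
inequality this sign changes with probability at most $\exp(-\eps^2N/8)$ per step,
so $\wt P$ mixes exponentially slowly. Here each error depends on the whole state.
We study \emph{local} errors, which depend only on the coordinates taking part in
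the update.

Our results concern \emph{regular circuits}, defined in Section~\ref{sec:local}.
These are products of boundedly many layers of local updates on a finite product
space. The updates have uniformly invertible matrices, and the last ones form a
sweep with uniformly positive transition probabilities. The interaction graph has
bounded degree and is otherwise arbitrary. For any family of such chains with
common regularity constants, Theorem~\ref{thm:stab} states that the following are
equivalent:
\begin{itemize}
\item the chains are uniformly Wasserstein ergodic;
\item they satisfy a bound of the form \eqref{eq:RS} with a uniform constant, for all
kernels $\wt P$;
\item for some $\eps>0$, all their local perturbations of size $\eps$ are uniformly
Wasserstein ergodic.
\end{itemize}

This rests on two results. The first is the absorption theorem,
Theorem~\ref{thm:abs}. For every $n$ and all $\eps$ below a threshold independent
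of $N$, it gives
\[
 \wt P^{\,n+1}=P^nM,
\]
where $M$ is a Markov kernel and $\tau(M)$ is bounded independently of $n$ and $N$.
Thus all errors made during $n$ steps can be postponed to one extra step. The
second result, Theorem~\ref{thm:sum}, shows that in high dimension the best
constant in \eqref{eq:RS} gains nothing from cancellation between errors of
different steps. In Section~\ref{sec:appl} we apply the theory to approximate Gibbs
and Metropolis--Hastings samplers and give two counterexamples which delimit it.

The scope has limits. Random-scan and continuous-time dynamics are not circuits in
our sense, and hard constraints are excluded. We do not decide whether a
logarithmic mixing time alone, which is a weaker hypothesis, is inherited. The
threshold for $\eps$ is independent of the dimension, but our proof makes it far too
small for tuning an algorithm.

\subsection{Related literature}

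Perturbation bounds for MCMC are surveyed in \cite{RSQ}. For total variation and
weighted variation norms, the link between stability and uniform ergodicity is
classical, see Kartashov \cite{Ka} and Mitrophanov \cite{Mi}. A new difficulty for
Wasserstein distances is that $\tau(P^n)$ may grow exponentially before it decays.
Inheritance of geometric ergodicity is treated in \cite{FHL,NR}. There $P-\wt P$ is
small in an operator norm, which generally fails when a fixed error is made at each
of $N$ coordinates.

For spin systems, Bresler and Nagaraj \cite{BN} and Reinert and Ross \cite{RR}
derive bounds like \eqref{eq:RS} from contraction. Cubitt et al.\ \cite{CLMP} bound
the bias of local observables under rapid mixing on lattices. Lin, Smith and Zhao
\cite{LSZ} bound the Hellinger bias of approximate Gibbs samplers under entropy
factorization. These bias bounds do not give a rate of convergence of $\wt P$ to
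$\wt\pi$.

A rate survives small local errors when it comes from a strict inequality for local
couplings, as in \cite{DS,BD}. Recent sufficient conditions for the stability of
rapid mixing in open quantum systems are given in \cite{MRSCT,RF}. Closest to our
inheritance result is the theorem of Crawford and De Roeck \cite{CD}: exponential
relaxation of \emph{attractive} spin systems on $\mathbb Z^d$ is stable. Our
hypothesis provides neither a local nor a monotone coupling. The optimal coupling
may use all coordinates, and Proposition~\ref{prop:inv} shows that this is a real
obstacle.

Several ingredients are borrowed. Factoring one kernel through another is
Blackwell's comparison of experiments \cite{Bl}. Paying for a local modification
with extra randomness is in the spirit of Aizenman and Grimmett \cite{AG}. Signed
inverses of local channels appear in quantum error mitigation \cite{TBG}.
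Lemma~\ref{lem:poly} is Dobrushin's induction for polymer models \cite{Do}, and the
passage from summability to exponential decay is Datko's argument \cite{Da}.

\section{Local Markov chains and Wasserstein ergodicity}\label{sec:local}

Let $V$ be a set of $N$ sites, let $S$ be a finite set with $|S|\ge2$, and put
$G=S^V$. The Hamming metric $d(x,y)$ counts the sites at which $x$ and $y$ differ,
and $x\sim y$ means $d(x,y)=1$. Measures are row vectors and functions are column
vectors. For a signed measure $\mu$ and a matrix $A$ set
\[
 \norm{\mu}_\tv=\sum_x|\mu(x)|,\qquad \norm{A}=\max_x\sum_y|A(x,y)|.
\]
If $\mu(G)=0$, let $\norm{\mu}_W=\max\{\mu f:\norm{f}_\Lip\le1\}$. By duality, the
Wasserstein distance of two probability measures is $W(\mu,\nu)=\norm{\mu-\nu}_W$.
The ergodicity coefficient of a transition matrix $P$ is
\[
 \tau(P)=\max_{x\ne y}\frac{W(\delta_xP,\delta_yP)}{d(x,y)}
        =\max_{x\sim y}W(\delta_xP,\delta_yP).
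\]
It satisfies $\norm{\mu P}_W\le\tau(P)\norm{\mu}_W$ and
$\tau(PP')\le\tau(P)\tau(P')$.

A matrix \emph{acts on} $D\subseteq V$ if it is the tensor product of a matrix on
$S^D$ and the identity on $S^{V\setminus D}$. A transition matrix acting on $D$ is
called a \emph{gate} on $D$. It reads and changes only sites in $D$.

\begin{defn}
Let $\Delta\ge2$ be an integer. A \emph{circuit of size $\Delta$} is a product
$P=K_1\cdots K_J$, where $K_j$ is a gate on a set $D_j$ with $1\le|D_j|\le\Delta$,
and the indices split into at most $\Delta$ consecutive groups, called
\emph{layers}, within which the sets $D_j$ are disjoint. An
\emph{$\eps$-perturbation} of $P$ is a product $\wt P=\wt K_1\cdots\wt K_J$ of gates
on the same sets with $\norm{\wt K_j-K_j}\le\eps$ for all $j$.
\end{defn}

\begin{ass}[Regularity]\label{ass:reg}
The kernel $P$ is a circuit of size $\Delta$, and for some $\delta\in(0,1)$:
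\begin{itemize}
\item[(I)] Every gate is invertible as a matrix, with $\norm{K_j^{-1}}\le1/\delta$.
\item[(P)] The last $N$ gates form a positive sweep. That is, there is one of them
for each site, it changes only that site, and from every state it produces every
value in $S$ with probability at least $\delta$.
\end{itemize}
We then call $P$ \emph{$(\Delta,\delta)$-regular}.
\end{ass}

The inverses in (I) may have negative entries. They act on the same sets as the
gates and have row sums one. We write $P=QR$, where $R$ is the sweep in (P) and $Q$
may be the identity. All entries of $P$ are at least $\delta^N$, so $P$ has a unique
stationary distribution $\pi$.

Join two sites if they lie in a common set $D_j$, and let $B(D,k)$ be the set of
sites within graph distance $k$ of $D$. Each site lies in at most $\Delta$ of the
sets $D_j$, so that $|B(D,k)|\le\Delta^{2k}|D|$. A signed measure is
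\emph{localized in $D$} if it annihilates all functions that do not depend on the
coordinates in $D$. From now on, part of a layer also counts as a layer.

\begin{lem}\label{lem:loc}
Let $P$ be $(\Delta,\delta)$-regular. Let $H$ be a product of at most $k$ factors,
each of which is a layer of $P$, its inverse, or a layer of a perturbation of $P$.
\begin{enumerate}
\item[(i)] If $\mu$ is localized in $D$, then
$\norm{\mu}_W\le\frac12|D|\,\norm{\mu}_\tv$.
\item[(ii)] If $\mu$ is localized in $D$, then $\mu H$ is localized in $B(D,k)$. In
particular, $\tau(H)\le\Delta^{2k}$ if no inverses occur.
\item[(iii)] If no perturbed layers occur and $A$ acts on $D$, then $H^{-1}AH$ acts
on $B(D,k)$ and has norm at most $\delta^{-k|B(D,k)|}\norm{A}$.
\item[(iv)] If no inverses occur, there is $c=c(\Delta,k)$ such that
\[
 \delta_zH\big(|f-Hf(z)|\ge s\big)\le2\exp\big(-s^2/(cN)\big),
 \qquad z\in G,\ s>0,\ \norm{f}_\Lip\le1.
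\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix the coordinates outside $D$. On the resulting subset of $G$, the measure $\mu$
has mass zero and a $1$-Lipschitz function has oscillation at most $|D|$. This gives
(i).

For (ii) and (iii) it suffices to treat one factor and to iterate. Let $f$ be
independent of the coordinates in $B(D,1)$. The gates or inverse gates that meet
$D$ leave $f$ unchanged, and the others create no dependence on $D$. Thus
$\mu Hf=0$. The bound on $\tau(H)$ follows from (i), because $\delta_x-\delta_y$ is
localized in one site if $x\sim y$. In $H^{-1}AH$ all gates that do not meet $D$
cancel. At most $|D|$ gates remain, and each contributes a factor
$\norm{K_j}\norm{K_j^{-1}}\le1/\delta$.

For (iv), realize each gate as a function of the coordinates in $D_j$ and of its own
independent uniform random variable. There are at most $kN$ such variables, and
changing one of them affects the output only in $B(D_j,k)$. The bounded differences
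inequality \cite{Mc} gives the claim.
\end{proof}

\section{Stability results}

\subsection{Absorption of local errors}

The following standard lemma will show that certain signed sums are positive.

\begin{lem}\label{lem:poly}
Consider a finite graph with degrees at most $\ell\ge1$. Let $w$ be a real function
on sets of vertices with $w(\emptyset)=1$ and $|w(\cI)|\le a^{|\cI|}$. Assume that
$w(\cI\cup\cI')=w(\cI)w(\cI')$ whenever $\cI$ and $\cI'$ are disjoint and not joined
by an edge. Put $Z(\cJ)=\sum_{\cI\subseteq\cJ}w(\cI)$ and $b=2^{\ell+2}\ell^2a$. If
$b\le1/2$, then $Z(\cJ)>0$ for all $\cJ$, and
\[
 \left|\frac{Z(\cJ)}{Z(\cJ\setminus\{j\})}-1\right|\le b,\qquad j\in\cJ.
\]
\end{lem}

\begin{proof}
We use induction on $|\cJ|$. Sorting the sets that contain $j$ by the connected
component $\cC$ of $j$ gives
\[
 Z(\cJ)-Z(\cJ\setminus\{j\})=\sum_{\cC}w(\cC)\,Z(\cJ\setminus\cC^+),
\]
where $\cC^+$ consists of $\cC$ and its neighbours. By the induction hypothesis,
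deleting a vertex from a proper subset of $\cJ$ at most doubles $Z$. Hence
$0<Z(\cJ\setminus\cC^+)\le2^{(\ell+1)|\cC|}Z(\cJ\setminus\{j\})$. A connected set of
size $s$ containing $j$ is the range of a walk of length $2(s-1)$ from $j$, so there
are at most $\ell^{2s}$ such sets. The ratio therefore differs from one by at most
$\sum_{s\ge1}(b/2)^s\le b$.
\end{proof}

\begin{thm}[Absorption]\label{thm:abs}
For all $\Delta$, $\delta$ and $n\in\N$ there is $\eps=\eps(\Delta,\delta,n)>0$ with
the following property. If $P$ is $(\Delta,\delta)$-regular and
$\wt P_1,\dots,\wt P_{n+1}$ are $\eps$-perturbations of $P$, then there is a
transition matrix $M$ with
\begin{equation}\label{eq:abs}
 \wt P_1\cdots\wt P_{n+1}=P^nM\qquad\text{and}\qquad\tau(M)\le2\Delta^{4\Delta}.
\end{equation}
\end{thm}

\begin{proof}
Put $k=(n+1)\Delta$. Constants $c$ depend only on $\Delta,\delta,n$ and may change
from line to line.

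\emph{Step 1: moving the errors in front of the last sweep.}
List the gates of $P^{n+1}$ as $K_1,\dots,K_m$, their sets as $D_1,\dots,D_m$, and
the perturbed gates as $\wt K_1,\dots,\wt K_m$. Let $T_j=K_1\cdots K_j$, $T_0=I$ and
$U=P^nQ$, so that $T_m=UR$. Define
\[
 H_j=T_{j-1}^{-1}U,\qquad A_j=H_j^{-1}\big(\wt K_jK_j^{-1}-I\big)H_j.
\]
Then $I+A_j=U^{-1}T_{j-1}\wt K_jT_j^{-1}U$, and the product of these matrices
telescopes. With $E=(I+A_1)\cdots(I+A_m)$ we obtain
\begin{equation}\label{eq:UER}
 \wt P_1\cdots\wt P_{n+1}=UER .
\end{equation}
We set $M=QER$. Since $\tau(Q)\le\Delta^{2\Delta}$, it remains to show that $ER$ is
a transition matrix with $\tau(ER)\le2\Delta^{2\Delta}$.

Each $H_j$ is a product of at most $k$ layers, or the inverse of such a product. By
Lemma~\ref{lem:loc}(iii), $A_j$ acts on $\Lambda_j=B(D_j,k)$ and
$\norm{A_j}\le c\eps$. Its row sums are zero. Join two indices $i\ne j$ if
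$\Lambda_i$ and $\Lambda_j$ are at distance at most one. Every site lies in at most
$k$ of the sets $D_1,\dots,D_m$. Hence an index and its neighbours together number
at most $\ell=k\Delta^{4k+3}$.

\emph{Step 2: positivity.}
For a set $\cI$ of indices let $A_\cI=\prod_{j\in\cI}A_j$ and
$E_\cI=\prod_{j\in\cI}(I+A_j)$, both in increasing order, and let
$\Lambda_\cI=\bigcup_{j\in\cI}\Lambda_j$. Fix $x,y\in G$. The sweep $R$ changes each
site only once, so its initial and final states determine all intermediate states.
Therefore
\[
 R(z,y)=\prod_{v\in V}r_v(z),
\]
where $r_v(z)\in[\delta,1]$ is the probability that the gate of site $v$ produces
$y_v$ when the sites updated before $v$ carry $y$ and the others carry $z$. The
factor $r_v$ depends only on the coordinates of $z$ in the set of that gate. Define
\[
 w(\cI)=\frac{(A_\cI R)(x,y)}{R(x,y)}
       =\sum_zA_\cI(x,z)\prod_{v\in V}\frac{r_v(z)}{r_v(x)}.
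\]
Only states $z$ that agree with $x$ outside $\Lambda_\cI$ contribute. For them, at
most $\Delta|\Lambda_\cI|$ of the ratios differ from one, and each is at most
$1/\delta$. Thus $|w(\cI)|\le(c\eps)^{|\cI|}$.

Suppose that $\cI$ and $\cI'$ are disjoint and not joined by an edge. Then no gate
meets both $\Lambda_\cI$ and $\Lambda_{\cI'}$. The matrix $A_{\cI\cup\cI'}$ is a
tensor product over these two sets, and the product of the ratios splits in the
same way. Hence $w(\cI\cup\cI')=w(\cI)w(\cI')$.

For small $\eps$, Lemma~\ref{lem:poly} applies with a number $b\le c\eps$ that does
not depend on $x,y$. It gives
\begin{equation}\label{eq:pos}
 (E_\cJ R)(x,y)=R(x,y)\,Z(\cJ)>0
\end{equation}
for every set $\cJ$ of indices. As the row sums are one, every $E_\cJ R$ is a
transition matrix. In particular, so is $ER$.

\emph{Step 3: the ergodicity coefficient.}
Let $x\sim x'$ differ at the site $v$ and put $\mu=\delta_x-\delta_{x'}$. Let
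$\cF=\{j:v\notin\Lambda_j\}$. If a function does not depend on the coordinate $v$,
then neither does its image under $I+A_j$ for $j\in\cF$. So $\mu E_\cF$ is localized
in $\{v\}$, and $\mu E_\cF R$ is localized in $B(\{v\},\Delta)$. By Step~2 the latter
measure is a difference of two probability measures. Lemma~\ref{lem:loc}(i) yields
\[
 \norm{\mu E_\cF R}_W\le\Delta^{2\Delta}.
\]
At most $\ell$ indices lie outside $\cF$. By \eqref{eq:pos} and
Lemma~\ref{lem:poly}, the ratio of corresponding entries of $ER$ and $E_\cF R$
differs from one by at most $\eta=(1+b)^\ell-1$. Consequently
$\norm{\mu ER-\mu E_\cF R}_\tv\le2\eta$.

By \eqref{eq:UER} we have $\mu ER=\mu U^{-1}\wt P_1\cdots\wt P_{n+1}$, which is
localized in $B(\{v\},2k)$ by Lemma~\ref{lem:loc}(ii). The difference
$\mu ER-\mu E_\cF R$ is then localized in the same set, and
\[
 \norm{\mu ER}_W\le\Delta^{2\Delta}+\Delta^{4k}\eta .
\]
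We finally choose $\eps$ so small that $\Delta^{4k}\eta\le1$.
\end{proof}

\begin{rem}
The positivity of $M$ already has a global consequence. For all initial
distributions $p$ and $q$,
\[
 \norm{p\wt P^{\,n+1}-q\wt P^{\,n+1}}_\tv\le\norm{pP^n-qP^n}_\tv ,
\]
and the same holds for every divergence that decreases under Markov kernels. There
is no error term, although $p\wt P^{\,n}$ and $pP^n$ may be almost singular when $N$
is large.
\end{rem}

The bound on $\tau(M)$ does not depend on $n$, so its effect on the rate can be made
arbitrarily small.

\begin{cor}[Inheritance]\label{cor:inh}
Let $P$ be $(\Delta,\delta)$-regular with $\tau(P^n)\le C\rho^n$ for all $n$, and let
$\rho<\wt\rho<1$. There are $\eps_0>0$ and $\wt C<\infty$, depending only on
$\Delta,\delta,C,\rho,\wt\rho$, such that every sequence of $\eps_0$-perturbations of
$P$ satisfies
\[
 \tau(\wt P_1\cdots\wt P_m)\le\wt C\,\wt\rho^{\,m},\qquad m\in\N .
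\]
\end{cor}

\begin{proof}
Choose $n$ with $2\Delta^{4\Delta}C\rho^n\le\wt\rho^{\,n+1}$, and let
$\eps_0=\eps(\Delta,\delta,n)$. By Theorem~\ref{thm:abs}, each block of $n+1$
perturbed steps has ergodicity coefficient at most $\wt\rho^{\,n+1}$. At most $n$
steps are left over, each with coefficient at most $\Delta^{2\Delta}$. Thus
$\wt C=(\Delta^{2\Delta}/\wt\rho)^n$ works.
\end{proof}

\begin{rem}
The hypothesis can be checked without constructing a coupling. By
Lemma~\ref{lem:loc},
\[
 \tau(P^n)\le\tfrac12\max_v|B(\{v\},n\Delta)|\,
 \max_{x\sim y}\norm{\delta_xP^n-\delta_yP^n}_\tv ,
\]
and it suffices that the right-hand side is below one for a single $n$.
\end{rem}

\subsection{Necessity of Wasserstein ergodicity}

Define the \emph{condition number} $\cond(P)$ as the smallest $\kappa$ such that
\begin{equation}\label{eq:cond}
 W(\pi,\wt\pi)\le\kappa\,\max_xW(\delta_xP,\delta_x\wt P)
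\end{equation}
for every transition matrix $\wt P$ and each of its stationary distributions
$\wt\pi$. As in \eqref{eq:RS}, the kernel $\wt P$ need not be local here. For a
signed measure $\mu$ of mass zero let $\mu F=\sum_{t\ge0}\mu P^t$, so that $F$ is the
inverse of $I-P$ on such measures.

\begin{lem}\label{lem:cond}
If $P$ is regular, then $\cond(P)$ is the operator norm of $F$ with respect to
$\norm{\cdot}_W$. Consequently,
\[
 \cond(P)=\max_{x\sim y}\Big\Vert\sum_{t\ge0}(\delta_x-\delta_y)P^t\Big\Vert_W
 \le\Sigma(P):=\max_{x\sim y}\sum_{t\ge0}W(\delta_xP^t,\delta_yP^t).
\]
\end{lem}

\begin{proof}
By duality, the operator norm equals $\max_{x\sim y}\norm{(\delta_x-\delta_y)F}_W$.
Stationarity gives $(\wt\pi-\pi)(I-P)=\wt\pi(\wt P-P)$, that is,
\begin{equation}\label{eq:res}
 \wt\pi-\pi=\wt\pi(\wt P-P)F.
\end{equation}
So $\cond(P)$ is at most the operator norm. Conversely, let $x\sim y$ and
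$0<s\le\delta^N$, and add $s(\delta_x-\delta_y)$ to every row of $P$. The result is a
transition matrix $\wt P$ with $W(\delta_zP,\delta_z\wt P)=s$ for all $z$, and
$\wt\pi-\pi=s(\delta_x-\delta_y)F$.
\end{proof}

For general chains the triangle inequality in this lemma can lose an arbitrarily
large factor, see Proposition~\ref{prop:conv}. A large regular circuit, however,
carries a clock: during the first steps, the time can be read off from the state.
A single test function can then be almost optimal at all these times.

\begin{thm}[No cancellation]\label{thm:sum}
For all $\Delta$, $\delta$ and $n\in\N$ there is $c=c(\Delta,\delta,n)$ such that
every $(\Delta,\delta)$-regular circuit satisfies
\[
 \max_{x\sim y}\sum_{t=0}^nW(\delta_xP^t,\delta_yP^t)\le\cond(P)+c\,N^{-1/3}.
\]
\end{thm}

\begin{proof}
Again $c$ may change from line to line. Fix $x\sim y$, and put
$\mu_t=(\delta_x-\delta_y)P^t$ and $\kappa=\cond(P)$. The left-hand side is at most
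$(n+1)\Delta^{2\Delta n}$. We may therefore assume that $\kappa\le c$ and that $N$ is
large in terms of $\Delta,\delta,n$. Let $(X_t)$ be the chain with kernel $P$,
started at $x$ or at $y$.

\emph{Step 1: the clock.}
Let $e_v(z)=\mathbf 1\{z_v=x_v\}$ and
\[
 \psi_j=\frac1N\sum_{v\in V}P^{-j}e_v,\qquad0\le j\le n.
\]
The function $P^{-j}e_v$ is the image of the constant function $1$ under
$P^{-j}\operatorname{diag}(e_v)P^j$. By Lemma~\ref{lem:loc}(iii) it is bounded by $c$
and depends only on the coordinates in $B(\{v\},j\Delta)$. Hence
$\norm{\psi_j}_\Lip\le c/N$. Condition (P) gives $Pe_v\le1-\delta$, so that
\[
 P^j\psi_j(x)=1,\qquad P^j\psi_j(y)=1-1/N,\qquad
 P^{j+1}\psi_j(z)\le1-\delta\quad\text{for all }z\in G.
\]
Let $\phi$ be zero below $1-2\delta/3$, one above $1-\delta/3$, and linear in
between, and put $\chi_j=\phi\circ\psi_j$. By Lemma~\ref{lem:loc}(iv), the event
$\chi_j(X_j)=1$ fails with probability at most $2e^{-N/c}$. For every $t>j$ the same
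is true of the event $\chi_j(X_t)=0$, as we see by conditioning on $X_{t-j-1}$.

Set $h_j=\chi_j\prod_{i<j}(1-\chi_i)$. Then $h_j\ge0$, $\sum_jh_j\le1$ and
$\norm{h_j}_\Lip\le c/N$. For $t\le n$, the value $\chi_t(X_t)=1$ forces
$h_j(X_t)=0$ for all $j>t$. We conclude that, for every $t\ge0$,
\begin{equation}\label{eq:clock}
 \mathbb P\big(h_j(X_t)=\mathbf 1\{j=t\}\text{ for }j=0,\dots,n\big)
 \ge1-ce^{-N/c}.
\end{equation}

\emph{Step 2: the test function.}
For $j\le n$ choose a $1$-Lipschitz function $g_j$ with $\mu_jg_j=\norm{\mu_j}_W$ and
$P^jg_j(x)=0$. Then $|g_j|\le N$ and $|P^jg_j(y)|\le c$. Let $\bar g_j$ be the
truncation of $g_j$ to $[-N^{2/3},N^{2/3}]$. By Lemma~\ref{lem:loc}(iv), we have
$\bar g_j(X_j)=g_j(X_j)$ except with probability $2\exp(-N^{1/3}/c)$.

Define $f=\sum_{j=0}^nh_j\bar g_j$. For $z\sim z'$,
\[
 |f(z)-f(z')|\le\sum_jh_j(z)+N^{2/3}\sum_j|h_j(z)-h_j(z')|\le1+cN^{-1/3}.
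\]
By \eqref{eq:clock}, uniformly in $t\ge0$,
\begin{equation}\label{eq:test}
 \big|\mu_tf-\mathbf 1\{t\le n\}\norm{\mu_t}_W\big|\le cN\exp(-N^{1/3}/c).
\end{equation}

\emph{Step 3: summation.}
We have no useful decay estimate for $\mu_t$ yet, so we average partial sums. For
$m=N^2$ let
\[
 \nu=\sum_{t=0}^{m-1}\Big(1-\frac tm\Big)\mu_t
    =\frac1m\sum_{i=1}^m(\mu_0-\mu_i)F
    =\mu_0F-\frac1m(\mu_1-\mu_{m+1})F^2.
\]
Since $\norm{\mu_t}_W\le N$ for all $t$, Lemma~\ref{lem:cond} gives
$\norm{\nu}_W\le\kappa+2\kappa^2/N$. Together with \eqref{eq:test} this yields
\[
 \Big(1-\frac n{N^2}\Big)\sum_{t=0}^n\norm{\mu_t}_W-cN^3e^{-N^{1/3}/c}
 \le\nu f\le\big(1+cN^{-1/3}\big)\Big(\kappa+\frac{2\kappa^2}N\Big).
\]
As $\kappa\le c$, the assertion follows.
\end{proof}

\begin{cor}[Necessity]\label{cor:nec}
Let $P$ be $(\Delta,\delta)$-regular with $\cond(P)\le\kappa$.
\begin{enumerate}
\item[(i)] There are $C<\infty$ and $\rho<1$, depending only on
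$\Delta,\delta,\kappa$, with $\tau(P^n)\le C\rho^n$ for all $n$.
\item[(ii)] For each $\eta>0$ there is $N_0=N_0(\Delta,\delta,\kappa,\eta)$ such
that $N\ge N_0$ implies
\[
 \cond(P)\le\Sigma(P)\le\cond(P)+\eta
\]
and
\[
 \tau(P^n)\le(\kappa+\eta)\Big(1-\frac1{\kappa+\eta}\Big)^n,\qquad n\in\N.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $m=\lceil2(\kappa+1)^2\rceil$ and $N_1=c(\Delta,\delta,m)^3$, and suppose first
that $N\ge N_1$. For $x\sim y$ and $\mu_t=(\delta_x-\delta_y)P^t$,
Theorem~\ref{thm:sum} gives $\sum_{t\le m}\norm{\mu_t}_W\le\kappa+1$. In particular
$\tau(P^t)\le\kappa+1$ for $t\le m$, and
\[
 (m+1)\norm{\mu_m}_W\le\sum_{t=0}^m\norm{\mu_t}_W\,\tau(P^{m-t})\le(\kappa+1)^2.
\]
Thus $\tau(P^m)\le1/2$, and $\tau(P^n)\le2(\kappa+1)2^{-n/m}$ for all $n$. If
$N<N_1$, all entries of $P$ are at least $\delta^{N_1}$, so that
$\tau(P^n)\le N_1(1-\delta^{N_1})^n$. This proves (i).

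By (i), the tail of the series defining $\Sigma(P)$ is below $\eta/2$ after a number
of terms that does not depend on $N$. Theorem~\ref{thm:sum} and
Lemma~\ref{lem:cond} then give the first part of (ii).

Every $\mu$ of mass zero is a non-negative combination of measures
$\delta_x-\delta_y$, $x\sim y$, with total weight $\norm{\mu}_W$. To see this, split
an optimal transport along shortest paths. Hence
$s_n=\sum_{t\ge n}\norm{\mu P^t}_W$ satisfies
\[
 s_n\le(\kappa+\eta)\norm{\mu P^n}_W=(\kappa+\eta)(s_n-s_{n+1}).
\]
So $s_{n+1}\le(1-(\kappa+\eta)^{-1})s_n$. Since $\norm{\mu P^n}_W\le s_n$ and
$s_0\le(\kappa+\eta)\norm{\mu}_W$, the last claim follows.
\end{proof}

\begin{rem}
The proof of \eqref{eq:RS} in \cite{RS} adds up the propagated one-step errors and
ignores cancellation between them. This feature is discussed as a weakness of the
method in \cite[Section~19.2.3]{RSQ}. By (ii), for large regular circuits with
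bounded condition number, the resulting constant $\Sigma(P)$ is asymptotically the
best one. To improve on it, one has to restrict the perturbations or measure them
differently.
\end{rem}

We can now state the equivalence announced in the introduction.

\begin{thm}[Stability theorem]\label{thm:stab}
Let $\mathcal P$ be a family of $(\Delta,\delta)$-regular circuits, on arbitrary
finite sets of sites. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $C<\infty$ and $\rho<1$ with $\tau(P^n)\le C\rho^n$ for all
$P\in\mathcal P$ and all $n$.
\item[(b)] There is $\kappa<\infty$ such that \eqref{eq:cond} holds for all
$P\in\mathcal P$ and all transition matrices $\wt P$.
\item[(c)] There are $\eps>0$, $\wt C<\infty$ and $\wt\rho<1$ with
$\tau(\wt P^{\,n})\le\wt C\wt\rho^{\,n}$ for all $n$ and all $\eps$-perturbations
$\wt P$ of members of $\mathcal P$.
\end{enumerate}
\end{thm}

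\begin{proof}
By Lemma~\ref{lem:cond}, or by \eqref{eq:RS}, (a) implies (b). The converse is
Corollary~\ref{cor:nec}. By Corollary~\ref{cor:inh}, (a) implies (c), and (c)
contains (a) as the case $\wt P=P$.
\end{proof}

\section{Applications and examples}\label{sec:appl}

\subsection{Approximate samplers for Gibbs random fields}

Consider a graph on $V$ with degrees at most $q\ge1$, and the target
\[
 \pi(x)\propto\exp\Big(\sum_vh_v(x_v)+\sum_{\{v,w\}\text{ edge}}J_{vw}(x_v,x_w)\Big),
 \qquad|h_v|\le\beta,\quad|J_{vw}|\le\beta.
\]
The potentials may vary from site to site, as they do in a posterior distribution.
A \emph{chromatic scan} fixes a proper colouring with at most $q+1$ colours and
updates the sites colour by colour. Updates of the same colour commute, and they
can be split into at most $q^2+1$ groups with disjoint closed neighbourhoods. So the
scan is a circuit of size $\Delta=(q+1)(q^2+1)$. We consider two kinds of update.

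\emph{Lazy Gibbs update.} Let $K_v=\lambda I+(1-\lambda)H_v$ with $\lambda\in(0,1)$,
where $H_v$ redraws $x_v$ from its conditional distribution. Since $H_v^2=H_v$, we
have $K_v^{-1}=\lambda^{-1}(I-(1-\lambda)H_v)$, of norm at most $2/\lambda$.

\emph{Lazy Metropolis update.} With probability $\theta\in(0,1/2)$, propose a uniform
value for $x_v$ and accept it by the Metropolis rule. Otherwise do nothing. Then
$\norm{K_v-I}\le2\theta$, so that $\norm{K_v^{-1}}\le(1-2\theta)^{-1}$.

Every value is produced with probability at least $e^{-2\beta(q+1)}/|S|$ times
$1-\lambda$ or $\theta$, respectively. Both scans are therefore regular, with
constants that do not depend on $N$.

In an approximate Metropolis--Hastings algorithm, the logarithm of the acceptance
ratio is replaced by an estimate, for instance from a subsample of size $m$. Suppose
that each estimate uses fresh randomness, that its law depends on the state only
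through the closed neighbourhood of $v$, and that its mean absolute error is at most
$\sigma/\sqrt m$. The function $u\mapsto\min\{1,e^u\}$ is $1$-Lipschitz, so we obtain
an $\eps$-perturbation with $\eps=\sigma/\sqrt m$. Locally rounded or estimated Gibbs
conditionals give perturbations in the same way.

\begin{cor}\label{cor:app}
Let $P$ be $(\Delta,\delta)$-regular with $\tau(P^n)\le C\rho^n$ and $\rho<1$. Let
$\wt\rho$, $\eps_0$, $\wt C$ be as in Corollary~\ref{cor:inh}, and let $\wt P$ be an
$\eps$-perturbation with $\eps\le\eps_0$. Then $\wt P$ has a unique stationary
distribution $\wt\pi$, and
\[
 \max_x\norm{\delta_x\wt P^{\,n}-\wt\pi}_\tv\le2\wt CN\wt\rho^{\,n},
 \qquad W(\pi,\wt\pi)\le c\,\eps N.
\]
If $(\wt X_t)$ is the perturbed chain with any initial state and
$\norm{f}_\Lip\le1/N$, then
\[
 \mathbb P\Big(\Big|\frac1n\sum_{t=1}^nf(\wt X_t)-\wt\pi f\Big|\ge\frac cn+s\Big)
 \le2\exp\big(-nNs^2/c\big),\qquad s>0.
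\]
The constant $c$ depends only on $\Delta,\delta,C,\rho,\wt\rho$.
\end{cor}

\begin{proof}
Uniqueness and the first bound follow from Corollary~\ref{cor:inh}, since $G$ has
diameter $N$ and $\norm{\mu}_\tv\le2\norm{\mu}_W$.

Replacing the gates one at a time writes $\delta_x(\wt P-P)$ as a sum of at most
$\Delta N$ signed measures. Each has total variation at most $\eps$ and is localized
in some $B(D_j,\Delta)$. So $W(\delta_xP,\delta_x\wt P)\le c\eps N$, and
Lemma~\ref{lem:cond} gives the second bound.

For the last bound, reveal the at most $n\Delta N$ random variables of the gates in
order. A variable of step $i$ changes $\wt X_i$ in at most $c$ sites, and
$\sum_{t=i}^n\wt P^{\,t-i}f$ has Lipschitz constant at most $c/N$. The Doob martingale
of the ergodic average therefore has increments at most $c/(nN)$. Its mean is within
$c/n$ of $\wt\pi f$, and Azuma's inequality applies.
\end{proof}

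The bias bound is that of \cite{RS}. The other two statements rely on inheritance.
For a Wasserstein ergodic lazy scan and fixed $\sigma$, they show that a subsample
size independent of $N$ preserves both mixing in $O(\log N)$ sweeps and Monte Carlo
fluctuations of order $(nN)^{-1/2}$.

\subsection{Invertibility cannot be dropped}

\begin{prop}\label{prop:inv}
There are absolute constants $\Delta$ and $\delta$ such that, for all $\eps\in(0,1)$
and $n\in\N$, some circuit $P$ of size $\Delta$ satisfies {\rm(P)} and $\tau(P)=0$,
but has an $\eps$-perturbation with $\tau(\wt P^{\,n})\ge1/2$.
\end{prop}

\begin{proof}
The circuit encrypts its state with keys that it then erases, and the perturbation
leaks these keys. Let $S=\{-1,1\}$ and $\delta=10^{-3}$, and fix a complete binary
tree with root $r$ and large height $h$. A \emph{cell} has private sites $a$ and
$\xi_u$, one for each vertex $u$ of the tree. It has public sites $b_0$, $b_e$ for
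each edge $e$, and $b_u$ for each leaf $u$. Level $0$ is a single public site $o$.
For $t<n$, each public site of level $t$ is the \emph{input} of three cells of its
own, which belong to level $t+1$. A step of $P$ has four stages.
\begin{enumerate}
\item Each cell copies its input to $a$ and draws all $\xi_u$ uniformly.
\item Each cell sets $b_0=a\xi_r$ and $b_{\{u,u'\}}=\xi_u\xi_{u'}$, and draws all
$b_u$ uniformly.
\item All private sites and $o$ are redrawn uniformly.
\item Every site is flipped with probability $\delta$.
\end{enumerate}
We regard the draw of $b_u$ as a gate on $\{b_u,\xi_u\}$. Every gate involves at
most three sites, every site lies in boundedly many gates, and the gates of one
stage commute. So $P$ is a circuit of bounded size, and stage~4 gives (P). Changing
all signs $\xi_u$ of a cell flips $b_0$ and no other public site. Hence the law of
the output does not depend on the initial state, and $\tau(P)=0$.

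In $\wt P$, let $b_u$ equal $\xi_u$ with probability $(1+\eps)/2$. This is an
$\eps$-perturbation. We show by downward induction on $t=n,\dots,1$ that the values
written to level $t$ in stage~2 of step $t$ have estimates $\hat b$, computed from
$\wt X_n$ and auxiliary fair coins, with the following property. Given the history up
to and including that stage, the errors are independent and have a common
deterministic probability $p_t\le2\delta$. For $t=n$ we read off the sites, and
$p_n=\delta$.

Assume the claim for $t$ and put $\vartheta=1-2p_t$. For a cell of level $t$ let
\[
 Y=\sum_{u\text{ leaf}}\hat b_u\prod_{e\text{ between }r\text{ and }u}\hat b_e.
\]
Then $\xi_rY=\sum_u\zeta_u\prod_e\zeta_e$ with independent signs of means
$\mathbb E\zeta_e=\vartheta$ and $\mathbb E\zeta_u=\eps\vartheta$. We use the usual
second moment bound for reconstruction on trees \cite{EKPS}. The paths to two
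independent uniform leaves share exactly $k<h$ edges with probability $2^{-k-1}$,
so
\[
 \frac{\operatorname{Var}(\xi_rY)}{(\mathbb E\,\xi_rY)^2}
 \le\sum_{k\ge0}\frac{\vartheta^{-2k}}{2^{k+1}}-1
   +\frac{(2\vartheta^2)^{-h}}{\eps^2\vartheta^2}
 =\frac{1-\vartheta^2}{2\vartheta^2-1}+\frac{(2\vartheta^2)^{-h}}{\eps^2\vartheta^2}
 \le9\delta
\]
if $h$ is large in terms of $\eps$. By Chebyshev's inequality, $\hat b_0\sign Y$, with
ties broken by a fair coin, misses the input of the cell with probability at most
$11\delta$. These errors are identically distributed, independent between cells, and
independent of the history before step $t$. The majority of three cells errs with
probability at most $3(11\delta)^2\le\delta$. For $t>1$, adding the flips in stage~4
of step $t-1$ gives the claim for $t-1$.

For $t=1$ the same majority recovers the initial value of $o$ with error probability
at most $\delta$. Thus $\tau(\wt P^{\,n})\ge1-2\delta$.
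\end{proof}

\subsection{Necessity fails for general chains}

\begin{prop}\label{prop:conv}
For every $n$ there is a Markov chain on a finite metric space of diameter one with
$\cond(P)\le4$ and $\tau(P^n)\ge(5/4)^n$.
\end{prop}

\begin{proof}
Let $m=2n$. The states are $o$ and $(j,s)$ with $0\le j\le m$ and $s=\pm1$. The
distance between $(j,1)$ and $(j,-1)$ is $2^{j-m}$, and all other non-zero distances
are one. From $(j,s)$ the chain moves to $(j+1,-s)$ with probability $1/2$, to
$(j+2,-s)$ with probability $1/16$, and otherwise to the absorbing state $o$. Moves
beyond level $m$ also lead to $o$.

Put $\nu_j=2^{m-j}(\delta_{(j,1)}-\delta_{(j,-1)})$, and $\nu_j=0$ for $j>m$. Then
$\norm{\sum_jc_j\nu_j}_W=\sum_j|c_j|$, as the test function
$f(j,s)=\sign(c_j)\,s\,2^{j-m-1}$, $f(o)=0$, shows. Moreover
$\nu_jP=-\nu_{j+1}-\frac14\nu_{j+2}$, so that $\norm{\nu_0P^n}_W=(5/4)^n$.

On the span of the $\nu_j$ we have $I-P=(I+T/2)^2$, where $\nu_jT=\nu_{j+1}$. Hence
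$\norm{\nu_jF}_W\le\sum_{k\ge0}(k+1)2^{-k}=4$. Every other pair $x,y$ has distance one
and satisfies $W(\delta_xP^t,\delta_yP^t)\le(9/16)^t$, because both laws give mass at
least $1-(9/16)^t$ to $o$. So the operator norm of $F$ is at most $4$, and
\eqref{eq:res} gives $\cond(P)\le4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} M.~Aizenman and G.~Grimmett. Strict monotonicity for critical points in
percolation and ferromagnetic models. \emph{J. Stat. Phys.} 63 (1991).

\bibitem{Bl} D.~Blackwell. Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.} 24 (1953).

\bibitem{BN} G.~Bresler and D.~Nagaraj. Stein's method for stationary distributions
of Markov chains and application to Ising models. \emph{Ann. Appl. Probab.} 29 (2019).

\bibitem{BD} R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid
mixing in Markov chains. \emph{Proc. 38th FOCS} (1997).

\bibitem{CD} N.~Crawford and W.~De Roeck. Stability of the uniqueness regime for
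ferromagnetic Glauber dynamics under non-reversible perturbations.
\emph{Ann. Henri Poincar\'e} 19 (2018). arXiv:1612.02620.

\bibitem{CLMP} T.~Cubitt, A.~Lucia, S.~Michalakis and D.~P\'erez-Garc\'ia. Stability
of local quantum dissipative systems. \emph{Comm. Math. Phys.} 337 (2015).

\bibitem{Da} R.~Datko. Uniform asymptotic stability of evolutionary processes in a
Banach space. \emph{SIAM J. Math. Anal.} 3 (1972).

\bibitem{Do} R.~L.~Dobrushin. Perturbation methods of the theory of Gibbsian fields.
In \emph{Lecture Notes in Math.} 1648, Springer (1996).

\bibitem{DS} R.~L.~Dobrushin and S.~B.~Shlosman. Constructive criterion for the
uniqueness of Gibbs field. In \emph{Statistical Physics and Dynamical Systems},
Birkh\"auser (1985).

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman. Broadcasting on trees
and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000).

\bibitem{FHL} D.~Ferr\'e, L.~Herv\'e and J.~Ledoux. Regular perturbation of
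$V$-geometrically ergodic Markov chains. \emph{J. Appl. Probab.} 50 (2013).

\bibitem{Ka} N.~V.~Kartashov. \emph{Strong Stable Markov Chains}. VSP (1996).

\bibitem{LSZ} N.~Lin, A.~Smith and Y.~Q.~Zhao. Second-order perturbation bounds for
Gibbs samplers under strong spatial mixing. arXiv:2609.13495 (2026).

\bibitem{Mc} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}, Cambridge Univ. Press (1989).

\bibitem{Mi} A.~Yu.~Mitrophanov. Sensitivity and convergence of uniformly ergodic
Markov chains. \emph{J. Appl. Probab.} 42 (2005).

\bibitem{MRSCT} J.~A.~Monta\~n\`a-L\'opez, B.~Roos, S.~Stengele, \'A.~Capel and
R.~Trivedi. Is rapid mixing stable? arXiv:2609.36016 (2026).

\bibitem{NR} J.~Negrea and J.~S.~Rosenthal. Approximations of geometrically ergodic
reversible Markov chains. \emph{Adv. in Appl. Probab.} 53 (2021).

\bibitem{RR} G.~Reinert and N.~Ross. Approximating stationary distributions of fast
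mixing Glauber dynamics, with applications to exponential random graphs.
\emph{Ann. Appl. Probab.} 29 (2019).

\bibitem{RF} C.~Rouz\'e and D.~Stilck Fran\c{c}a. Rapid mixing of Gibbs samplers via
quantum Dobrushin--Shlosman conditions. arXiv:2610.03578 (2026).

\bibitem{RS} D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via
Wasserstein distance. \emph{Bernoulli} 24 (2018). arXiv:1503.04123.

\bibitem{RSQ} D.~Rudolf, A.~Smith and M.~Quiroz. Perturbations of Markov chains.
arXiv:2404.10251 (2024).

\bibitem{TBG} K.~Temme, S.~Bravyi and J.~M.~Gambetta. Error mitigation for
short-depth quantum circuits. \emph{Phys. Rev. Lett.} 119 (2017).

\end{thebibliography}

\end{document}
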